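# Which Weighted Majority Vote Is Minimax Optimal Under Bounded Dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted majority vote (WMV) combines the predictions of noisy labeling functions (LFs). Given the LF accuracies, the best weights are understood at two extremes. Independent LFs call for log-odds weights, while arbitrarily dependent LFs may leave nothing better than following the best one. We study the range in between, bounding dependence by the KL divergence $\kappa$ from the One-Coin Dawid-Skene model. With $k$ classes, this divergence is determined up to $\log k$ by the accuracies, the class frequencies and the unlabeled votes. Under log loss we find an exactly minimax WMV and a least favorable problem for every $\kappa$ below the point where the bound stops helping. For balanced classes and LFs no worse than chance, we give a closed form for the minimax 0-1 error up to a factor $1+k\log 2/\kappa$, uniformly in the number of LFs and their accuracies. It is attained by a randomized WMV whose weights are the log-odds of the accuracies after shared noise is removed. With two balanced classes we also give asymptotically exact closed forms for log loss and for deterministic votes, and we determine the minimax error up to absolute constants for all $\kappa\ge0$. The last result yields a necessary and sufficient jury theorem for dependent voters.

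## 1 INTRODUCTION

In weak supervision and crowdsourcing, labels come from combining many cheap and unreliable labeling functions (LFs). The standard recipe is a weighted majority vote (WMV) in which each LF receives the log-odds of its accuracy. These are the One-Coin Dawid-Skene (OCDS) weights, and they are optimal when the LFs err independently. Real LFs share training data, heuristics and blind spots.

An and Dasgupta [2026] ask what remains of this recipe without independence. They show that weights computed from accuracies alone are exactly optimal only on a null set of problems. They also prove that OCDS is minimax against arbitrary dependence. That result, however, uses a log loss which charges for predicting the votes as well as the label. If only the label is scored, the minimax rule under arbitrary dependence typically discards every LF but the best [Mazzetto et al., 2021]. Two questions are left. How should LFs be weighted when they are dependent, but not arbitrarily so? And how much dependence can a vote tolerate?

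The minimax theorem of An and Dasgupta suggests how to pose these questions. It rests on the fact that OCDS has maximum entropy among problems with the given accuracies. We measure dependence by the entropy a problem lacks relative to that maximum, and let an adversary choose any problem that lacks at most $\kappa$ nats. For two balanced classes this is the usual total correlation of the votes given the label, plus any asymmetry between the classes.

The answer has a simple form. For two balanced classes and accuracies $b_j=(1+\mu_j)/2\ge1/2$, LF $j$ should receive weight proportional to

$$\log\frac{r+\mu_j}{r-\mu_j}.$$

The number $r$ solves a scalar equation in $\kappa$ that depends on the loss. At $r=1$ these are the OCDS weights. As $\kappa$ grows, $r$ falls to $\max_j\mu_j$ and the best LF takes over. Thus dependence calls for spreading the weights further apart, and rescaling the log-odds is not enough.

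Our contributions are as follows. "Balanced" means uniform class frequencies and LFs no worse than chance.

1. An exact minimax WMV and least favorable problem under log loss, for any number of classes and any class frequencies (Theorem 4.1).
2. A closed form under log loss for two balanced classes, with additive error at most $\log(2+\kappa)/\kappa$ (Theorem 4.2).
3. A closed form under 0-1 loss for $k$ balanced classes, tight within a factor $1+k\log2/\kappa$ (Theorem 5.1), and its analogue for deterministic votes with two balanced classes (Theorem 5.2).
4. The minimax error for two balanced classes up to absolute constants at every $\kappa\ge0$, and the resulting jury theorem (Section 6).
5. Extensions to dependence measured on small sub-ensembles, and to confusion matrices and abstentions (Section 7).

## 2 RELATED WORK

The case $\kappa=0$ is classical. Nitzan and Paroush [1982] prove that log-odds weights are optimal, and Berend and Kontorovich [2015] bound the resulting error from both sides. For dependent voters, Ladha [1992] shows that small average correlation suffices for a jury theorem, and the C-bound [Lacasse et al., 2006] controls a vote's error through second moments. These results analyze a given vote. We optimize over all aggregators and prove matching lower bounds.

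At $\kappa=\infty$, Mazzetto et al. [2021] and Arieli et al. [2023] find that a single, possibly random, voter is optimal. Balsubramani and Freund [2015] and An and Dasgupta [2024] escape this conclusion by fixing the entire distribution of votes. Their method, BF, is optimal for that distribution but has no closed form. Our results describe the worst case of its guarantee at each level of dependence.

The closest work on intermediate dependence comes from robust testing. Levy [2009] finds minimax tests over KL balls, and they remain functions of the nominal likelihood ratio. Our adversary must also preserve the accuracies, and this constraint is what changes the weights. Levy and Razin [2022] combine forecasts under a pointwise bound on mutual information. Brown [2009] relates ensemble error to multi-information through identities such as Equation 2 below. Recent work on panels of language models measures dependence [Kohli, 2026], fits it with Ising models [Balasubramanian et al., 2026], or selects members by information criteria [Turkmen et al., 2026]. We know of no earlier solution of the minimax problem with both known accuracies and an entropy budget.

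Several ingredients are borrowed. The duality between maximum entropy and minimax prediction is from Grünwald and Dawid [2004]. Interpolating between joint and conditional likelihood is an idea of Bouchard and Triggs [2004]. The randomized vote in Section 5 uses the sparsemax map [Martins and Astudillo, 2016], and its analysis uses the maximum over subsets of Fathony et al. [2016]. The shared-evidence model that turns out to be asymptotically least favorable under log loss is that of Dietrich and List [2004]. Conditioning on a low-entropy variable to obtain a nearly product measure is a standard mean-field device; see Austin [2020].

## 3 PRELIMINARIES

There are $k\ge2$ classes and $p$ LFs. A *pattern* $x\in[k]^p$ lists the LF predictions on a datapoint, and $y$ is its label. A *problem* is a joint distribution $\eta$ of $(x,y)$, with pattern distribution $\alpha$. Fix accuracies $b\in(0,1)^p$ and positive class frequencies $w$. Let $P_{bw}$ be the set of problems with $\Pr(x_j=y)=b_j$ for all $j$ and $\Pr(y=c)=w_c$ for all $c$. Logarithms are natural and $H$ is Shannon entropy.

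Weights $\theta\in\mathbb R^{p+k}$ give class $c$ the score

$$s_c(x)=\theta_{p+c}+\sum_{j:\,x_j=c}\theta_j .$$

The WMV prediction is $g^\theta_c(x)=e^{s_c(x)}/Z(x)$, where $Z(x)=\sum_c e^{s_c(x)}$. The *hard vote* outputs a class of top score. Class biases are zero unless specified.

### 3.1 MEASURING DEPENDENCE

In the OCDS problem $\eta^{ds}\in P_{bw}$, the votes are independent given $y$, and a wrong vote is uniform over the other classes. The expectation of $\log\eta^{ds}$ is constant on $P_{bw}$, so

$$\mathrm{dep}(\eta):=D_{KL}(\eta\,\|\,\eta^{ds})=H(\eta^{ds})-H(\eta). \tag{1}$$

This equals the total correlation of the votes given $y$, plus the divergence of each confusion matrix from the one-coin form. Put $P_\kappa=\{\eta\in P_{bw}:\mathrm{dep}(\eta)\le\kappa\}$.

Although $\mathrm{dep}$ involves the labels, the quantity

$$\Delta:=H(\eta^{ds})-H(\alpha)=\mathrm{dep}(\eta)+H(y\mid x) \tag{2}$$

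depends only on $b$, $w$ and $\alpha$, and it satisfies $\mathrm{dep}\le\Delta\le\mathrm{dep}+\log k$. Every guarantee below therefore holds with $\kappa=\Delta$. Every lower bound at level $\kappa$ holds among problems with $\Delta\le\kappa+\log k$.

An aggregator is any map $g:[k]^p\to\Delta_k$. Its log loss is $L(g,\eta)=\mathbb E[-\log g_y(x)]$ and its error is $\mathrm{err}(g,\eta)=\mathbb E[1-g_y(x)]$. Define

$$R_{\log}(\kappa)=\inf_g\sup_{\eta\in P_\kappa}L(g,\eta),\qquad R_{01}(\kappa)=\inf_g\sup_{\eta\in P_\kappa}\mathrm{err}(g,\eta).$$

Let $R_{\det}(\kappa)$ be the second quantity with $g$ restricted to deterministic rules. Our lower bounds on $R_{\log}$ and $R_{01}$ each exhibit a single problem, so they also bind aggregators that are told $\alpha$.

### 3.2 THE BALANCED CASE

We call $(b,w)$ *balanced* if $w$ is uniform, every $b_j\ge1/k$, and $b_{\max}=\max_jb_j>1/k$. The *edge* of LF $j$ is $\mu_j=(kb_j-1)/(k-1)$, and $\mu_{\max}$ is the largest edge.

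Let $Q_t$ be the law of a vote that copies the label with probability $t$ and is otherwise uniform. Write $h(t)$ for its entropy and $D(s\|t)$ for $D_{KL}(Q_s\|Q_t)$. Then $H(\eta^{ds})=\log k+\sum_jh(\mu_j)$. When $k=2$ we code votes and labels as $\pm1$. Then $Q_t$ is a coin with mean $t$, and we allow $t\in[-1,1]$.

## 4 WHICH WEIGHTS ARE MINIMAX UNDER LOG LOSS?

### 4.1 THE EXACT SOLUTION

The minimax aggregators form a one-parameter family of WMVs that starts at OCDS.

**Theorem 4.1.** *Let $k\ge2$, $b\in(0,1)^p$, and let $w$ be positive. For each real $m\ge1$ there are weights $\theta^{(m)}$ for which*

$$\eta^{(m)}(x,y)\propto e^{s_y(x)}\,Z(x)^{m-1}$$

*lies in $P_{bw}$. Let $\kappa_m=\mathrm{dep}(\eta^{(m)})$, and let $H_m$ be $H(y\mid x)$ under $\eta^{(m)}$. Then $\kappa_1=0$, $\kappa_m$ is continuous in $m$, and*

$$\sup_{\eta\in P_{\kappa_m}}L\big(g^{\theta^{(m)}},\eta\big)=R_{\log}(\kappa_m)=H_m .$$

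*If $\kappa\ge\sup_m\kappa_m$, then $R_{\log}(\kappa)=R_{\log}(\infty)=\sup_mH_m$.*

By continuity, the two statements cover every $\kappa\ge0$. The proof shows that $\theta^{(m)}$ is minimax over all of $P_{bw}$ for the loss "$m$ times the log loss on the label, plus the log loss on the pattern". The case $m=1$ is Theorem 4.1 of An and Dasgupta [2026]. For the label alone, that case gives only $L\le\Delta$, which is vacuous once $\Delta>\log k$.

For integer $m$ the least favorable problem is easy to picture. Each datapoint carries $m$ exchangeable candidate labels, one of which is the true one. If $n_c$ candidates equal $c$, the LFs vote independently with $\Pr(x_j=c)\propto e^{\theta_jn_c}$. The weights minimize the convex function $\log\sum_xZ(x)^m-m\,\theta^\top(b;w)$, and

$$\sum_xZ(x)^m=\sum_{n_1+\dots+n_k=m}\binom{m}{n_1,\dots,n_k}\,e^{\sum_c\theta_{p+c}n_c}\prod_{j=1}^p\sum_{c=1}^ke^{\theta_jn_c}.$$

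So no sum over the $k^p$ patterns is needed.

### 4.2 A CLOSED FORM FOR TWO CLASSES

For $r\in[\mu_{\max},1]$ define

$$\Psi_{\log}(r)=\sum_j\big[h(\mu_j)-h(\mu_j/r)\big].$$

This function is continuous and strictly decreasing, and it vanishes at $r=1$.

**Theorem 4.2.** *Let $k=2$ and let $(b,w)$ be balanced. If $\kappa\ge\Psi_{\log}(\mu_{\max})$, then $R_{\log}(\kappa)=h(\mu_{\max})$. If $0<\kappa<\Psi_{\log}(\mu_{\max})$, let $r$ solve $\Psi_{\log}(r)=\kappa$. Then*

$$h(r)\le R_{\log}(\kappa)\le h(r)\left(1+\frac{\log(2+\kappa/h(r))}{\kappa}\right).$$

*The upper bound is attained by the WMV with*

$$\theta_j=\frac1{mr}\log\frac{r+\mu_j}{r-\mu_j},\qquad m=\frac{\sum_j(\mu_j/r)\operatorname{artanh}(\mu_j/r)}{r\operatorname{artanh}r}.$$

The two bounds differ by at most $\log(2+\kappa)/\kappa$, whatever $p$ and $b$ are. In the lower bound, all LFs look at one shared noisy copy of the label, whose correlation with the label is $r$, and then vote independently. The number $\mu_j/r$ is the edge of LF $j$ with respect to that copy. The factor $1/m$ keeps the vote from being more confident than the shared copy allows.

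## 5 WHICH WEIGHTS ARE MINIMAX UNDER 0-1 LOSS?

Under 0-1 loss the adversary prefers a different kind of noise. It makes all votes uniformly random on a fraction $1-r$ of the datapoints, and independent with edges $\mu_j/r$ on the rest. The dependence this requires is at most

$$\Psi_{01}(r)=\sum_j\big[r\,D(\mu_j/r\,\|\,\mu_j)+(1-r)D(0\,\|\,\mu_j)\big]=\sum_j\big[h(\mu_j)-r\,h(\mu_j/r)-(1-r)\log k\big].$$

Let $r(\kappa)\in[\mu_{\max},1]$ solve $\Psi_{01}(r)=\kappa$, with $r(\kappa)=\mu_{\max}$ when $\kappa\ge\Psi_{01}(\mu_{\max})$. Define

$$e(\kappa)=(1-1/k)\,(1-r(\kappa)).$$

**Theorem 5.1.** *Let $k\ge2$, let $(b,w)$ be balanced, and let $\kappa>0$. Then*

$$e(\kappa)\le R_{01}(\kappa)\le e(\kappa+k\log2)\le\Big(1+\frac{k\log2}{\kappa}\Big)e(\kappa).$$

*Put $r=r(\kappa+k\log2)$. If $r=\mu_{\max}$, the upper bound is attained by the best LF. Otherwise, set*

$$\theta_j=\log\frac{r+(k-1)\mu_j}{r-\mu_j},\qquad a=\frac{k}{k-1}\sum_jD(0\,\|\,\mu_j/r).$$

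*The upper bound is then attained by $g_c(x)=(s_c(x)-\lambda(x))_+/a$, where $\lambda(x)$ makes the entries sum to one.*

With $k\ge3$ the adversary could instead create ties among only some of the classes. The main step of the proof is a convexity argument showing that, up to the stated slack, this never pays.

The theorem also tells us when an ensemble is worth having. If $\kappa\ge\Psi_{01}(\mu_{\max})$, no aggregator can guarantee to beat the best LF. If $\kappa<\Psi_{01}(\mu_{\max})-k\log2$, the vote above does guarantee it.

Juries and elections usually may not randomize. Asymptotically, this restriction doubles the error until following the best LF becomes preferable.

**Theorem 5.2.** *Let $k=2$, let $(b,w)$ be balanced, and let $\kappa>2$. Put $e_{\det}=\min\{2e(\kappa),\,1-b_{\max}\}$. Then*

$$\big(1-\sqrt{2/\kappa}\big)^2e_{\det}\le R_{\det}(\kappa)\le\Big(1+\frac{\log4}{\kappa}\Big)e_{\det}.$$

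*The upper bound is attained by the best LF or by the hard vote with the weights of Theorem 5.1.*

The lower bound holds for every Boolean function of the votes. Among hard votes on large ensembles, the direction of the weights is forced.

**Proposition 5.3.** *Let $k=2$ with uniform classes. Fix edges $\mu_1,\dots,\mu_d\in(0,1)$ and $0<\delta<\Psi_{01}(\mu_{\max})$, and let $r=r(\delta)$ be computed for these $d$ edges. Take $n$ LFs with each edge, and set $\kappa=n\delta$. Consider the hard vote that gives weight $\vartheta_j$ to group $j$, for a fixed $\vartheta\ne0$. As $n\to\infty$, its worst-case error has limit superior at most $1-r$ if $\vartheta$ is a positive multiple of $(\operatorname{artanh}(\mu_j/r))_j$. Otherwise it has limit inferior strictly above $1-r$.*

The ratio $\operatorname{artanh}(\mu/r)/\operatorname{artanh}\mu$ strictly increases with $\mu$, because the ratio of derivatives $r(1-\mu^2)/(r^2-\mu^2)$ does. So in this regime the OCDS weights and plain majority vote are both strictly suboptimal whenever two edges differ.

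## 6 WHEN DOES THE JURY THEOREM SURVIVE?

The closed forms are sharp for large $\kappa$. The next result covers all $\kappa$ at the price of absolute constants. Let $e_0$ be the error of the hard OCDS vote under $\eta^{ds}$, which is the optimal error for independent LFs.

**Theorem 6.1.** *Let $k=2$, let $(b,w)$ be balanced, and let $\kappa\ge0$. Put*

$$M=\min\left\{1-b_{\max},\;e_0+\frac{\kappa}{\log(2+\kappa/e_0)}\right\}.$$

*Then $M/27\le R_{01}(\kappa)\le R_{\det}(\kappa)\le2M$.*

The exponentially small error of independent voters is therefore fragile. If $e_0=e^{-\Theta(p)}$ and the accuracies are bounded away from one, a single nat of dependence raises the minimax error to $\Theta(1/p)$. Consistency is far more robust.

**Corollary 6.2.** *Consider any sequence of balanced two-class ensembles and budgets $\kappa$. Then $R_{01}(\kappa)\to0$ if and only if*

$$\min\Big\{1-b_{\max},\;\frac{1+\kappa}{\sum_j\mu_j^2}\Big\}\to0 .$$

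*The same holds for $R_{\det}$.*

## 7 WHAT IF THE SETTING IS RELAXED?

### 7.1 CASE: DEPENDENCE IS MEASURED ON SUB-ENSEMBLES

The entropy of a long pattern is hard to estimate. Moreover, $\mathrm{dep}$ can be of order $p$ for harmless reasons, such as LFs that come in identical pairs. Passing to sub-ensembles addresses both issues. For $S\subseteq[p]$, let $\mathrm{dep}_S$ be Equation 1 computed for the LFs in $S$.

**Corollary 7.1.** *Let $(b,w)$ be balanced, and let $S$ be a random subset that contains each LF with probability $q>0$. The minimax error over problems in $P_{bw}$ with $\mathbb E\,\mathrm{dep}_S\le q\kappa$ lies between $e(\kappa)$ and $e(\kappa+k\log2/q)$.*

By Equation 2, $\mathrm{dep}_S$ is bounded through the entropy of a distribution on only $k^{|S|}$ patterns. For independent pairs of identical LFs with a common fixed edge, including each LF independently with probability $q=p^{-1/2}$ gives error $O(p^{-1/2})$.

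### 7.2 CASE: CONFUSION MATRICES ARE KNOWN

Now let each LF vote in any finite alphabet, which may include abstention. Suppose the law of each pair $(x_j,y)$ is given, with arbitrary class frequencies. The budget is

$$\sum_jH(x_j\mid y)-H(x\mid y)\le\kappa .$$

Write $\tilde R_{01}$ and $\tilde R_{\log}$ for the minimax risks.

For a finite set $\Gamma\subset\Delta_k$, a *latent model* draws $z\in\Gamma$, then draws $y\sim z$ and the votes $x_1,\dots,x_p$, all independently given $z$. Call it feasible if it has the given pair laws and $\sum_jH(x_j\mid z)\ge\sum_jH(x_j\mid y)-\kappa$. We use two values.

- $V_{01}(\kappa)$ is the largest $\mathbb E[1-\max_cz_c]$ over feasible models, where $\Gamma$ consists of the uniform distributions on nonempty sets of classes.
- $V_N(\kappa)$ is the largest $\mathbb E\,H(z)$ over feasible models, where $\Gamma$ consists of the distributions whose entries are multiples of $1/N$.

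Both are concave programs in the tables $\Pr(z,x_j)$, so their size is linear in $p$.

**Theorem 7.2.** *For $\kappa\ge0$ and every integer $N\ge1$,*

$$V_{01}(\kappa)\le\tilde R_{01}(\kappa)\le V_{01}(\kappa+k\log2),$$

$$V_N(\kappa)\le\tilde R_{\log}(\kappa)\le V_N\big(\kappa+(k-1)\log(N+1)\big)+\frac{k-1}{N}.$$

Up to this slack, the worst dependence is always a single hidden variable shared by all LFs.

## 8 CONCLUSION AND LIMITATIONS

One measure of dependence, together with the accuracies, determines a minimax weighted vote. In the balanced cases treated here, its weights move along an explicit curve from the log-odds to the best single LF.

These are worst-case results. On a particular pattern distribution, BF can do better. We assume the accuracies are known. The closed forms need balanced classes, and the one for log loss needs $k=2$; outside these cases we have only the programs of Theorems 4.1 and 7.2. For small $\kappa$, the 0-1 risk is determined only up to constants, and only for two classes. We have not tested the new weights on real data.

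---

## A APPENDIX OVERVIEW

1. Section B collects standard facts.
2. Sections C and D prove the log loss results, Theorems 4.1 and 4.2.
3. Section E proves Theorem 5.1.
4. Section F proves Theorem 5.2 and Proposition 5.3.
5. Section G proves Theorem 6.1 and Corollary 6.2.
6. Section H proves Corollary 7.1 and Theorem 7.2.

## B STANDARD FACTS

The Gibbs inequality says that for any function $f$ and distributions $\eta,\eta'$,

$$\mathbb E_\eta f+H(\eta)\le\log\sum_{x,y}e^{f(x,y)},\qquad \mathbb E_\eta f\le D_{KL}(\eta\|\eta')+\log\mathbb E_{\eta'}e^f. \tag{3}$$

For $k=2$ we have $h'(t)=-\operatorname{artanh}t$ and $D(0\|t)=-\frac12\log(1-t^2)\ge t^2/2$. We also have

$$\log(2\cosh v)=h(u)+uv+D(u\,\|\tanh v), \tag{4}$$

$$D(s\|t)=h(t)-h(s)-(s-t)\operatorname{artanh}t\le\frac{(s-t)^2}{1-t^2}. \tag{5}$$

The inequality in Equation 5 bounds KL divergence by $\chi^2$ divergence.

## C THE EXACT SOLUTION UNDER LOG LOSS

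*Proof of Theorem 4.1.* Maximize

$$G_m(\eta)=H(\eta)+(m-1)H(y\mid x)=m\,H(y\mid x)+H(\alpha)$$

over the compact convex set $P_{bw}$. Joint entropy is strictly concave and conditional entropy is concave, so there is a unique maximizer $\eta^{(m)}$. Uniqueness and the joint continuity of $G_m(\eta)$ make $\eta^{(m)}$ continuous in $m$. By Equation 1, $\eta^{(1)}=\eta^{ds}$.

The maximizer has full support. Otherwise, mixing in a small amount $t$ of $\eta^{ds}$ would raise $H(\eta)$ by $\Omega(t\log(1/t))$, while lowering $H(y\mid x)$ by at most $t\log k$.

The Lagrange conditions for the linear constraints therefore give weights $\theta^{(m)}$ and a constant $\gamma$ with

$$m\log\eta^{(m)}(y\mid x)+\log\alpha^{(m)}(x)=m\,s_y(x)+\gamma. \tag{26}$$

Hence the posterior of $\eta^{(m)}$ is $g:=g^{\theta^{(m)}}$, and $\alpha^{(m)}\propto Z^m$. This is the claimed form. The gradient of the convex function in Section 4.1 vanishes at $\theta^{(m)}$, precisely because $\eta^{(m)}\in P_{bw}$.

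The right side of Equation 26 has the same expectation under every $\eta\in P_{bw}$. Thus

$$m\,L(g,\eta)+\mathbb E_\eta[-\log\alpha^{(m)}(x)]=G_m(\eta^{(m)}).$$

The second term is at least $H(\alpha)=H(\eta)-H(y\mid x)\ge H(\eta)-L(g,\eta)$. Using Equation 1, we obtain

$$(m-1)\big(L(g,\eta)-H_m\big)\le\mathrm{dep}(\eta)-\kappa_m .$$

For $m>1$, this shows that $g$ has loss at most $H_m$ on $P_{\kappa_m}$. For $m=1$ the same holds because $P_0=\{\eta^{ds}\}$. No aggregator has loss below $H_m$ on $\eta^{(m)}$, which proves the first claim.

If $\kappa\ge\sup_m\kappa_m$, then every $\eta^{(m)}$ lies in $P_\kappa$, so $R_{\log}(\kappa)\ge\sup_mH_m$. The last display also gives $L(g,\eta)\le H_m+H(\eta^{ds})/(m-1)$ on all of $P_{bw}$. Letting $m\to\infty$ shows $R_{\log}(\infty)\le\sup_mH_m$. □

## D THE CLOSED FORM UNDER LOG LOSS

*Proof of Theorem 4.2.* Write $\nu_j=\mu_j/r$.

**Lower bound.** Take any $r\in[\mu_{\max},1]$. Let $y$ be uniform, and let $y'$ equal $y$ with probability $(1+r)/2$. Given $y'$, let the votes be independent of each other and of $y$, with $\mathbb E[x_jy']=\nu_j$.

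Then $\mathbb E[x_jy]=\mu_j$ and $H(x\mid y)\ge H(x\mid y')=\sum_jh(\nu_j)$, so $\mathrm{dep}\le\Psi_{\log}(r)$. Also $H(y\mid x)\ge H(y\mid y')=h(r)$. This proves both lower bounds. Giving probability $b_{\max}$ to the best LF's vote has loss exactly $h(\mu_{\max})$, which settles the first case.

**Upper bound.** Put $t_j=\operatorname{artanh}(\nu_j)/r$ and $\sigma(x)=\sum_jt_jx_j$. The stated WMV is $g_y(x)\propto e^{y\sigma(x)/m}$. Consequently

$$f(x,y):=-m\log g_y(x)+y\sigma(x)=m\log\big(2\cosh(\sigma(x)/m)\big),$$

and $\mathbb E_\eta f=m\,L(g,\eta)+\sum_j\nu_j\operatorname{artanh}\nu_j$.

Let $N=\lceil m\rceil$ and $u_i=2i/N-1$ for $0\le i\le N$. For $|t|<1$, the probability that a $\mathrm{Binomial}(N,(1+t)/2)$ variable equals $i$ is at most $e^{-ND(u_i\|t)}$. Hence $\sum_ie^{-mD(u_i\|t)}\ge1$. Taking $t=\tanh(\sigma(x)/m)$ and using Equation 4,

$$e^{f(x,y)}\le\sum_{i=0}^Ne^{m\,h(u_i)+u_i\sigma(x)}.$$

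Summing over $x$ and $y$ gives $\sum e^f\le2(m+2)\,e^{\max_u\Phi(u)}$, where

$$\Phi(u)=m\,h(u)+\sum_j\log(2\cosh(ut_j)).$$

The function $\Phi$ is even, and

$$\frac{\Phi'(u)}u=-m\,\frac{\operatorname{artanh}u}u+\sum_jt_j\frac{\tanh(ut_j)}u$$

is strictly decreasing on $(0,1)$. By the choice of $m$ it vanishes at $u=r$. So the maximum is

$$\Phi(r)=m\,h(r)+\sum_j\big[h(\nu_j)+\nu_j\operatorname{artanh}\nu_j\big].$$

Now apply Equation 3 with $H(\eta)=\log2+\sum_jh(\mu_j)-\mathrm{dep}(\eta)$. This gives

$$m\,L(g,\eta)\le m\,h(r)+\log(m+2)+\mathrm{dep}(\eta)-\Psi_{\log}(r).$$

On $P_\kappa$ we therefore have $L\le h(r)+\log(m+2)/m$.

It remains to bound $m$ from below. Viewed as a function of $r$, $m(r)$ is decreasing, and $\Psi_{\log}'(r)=-m(r)\operatorname{artanh}r$. Therefore

$$\kappa=\int_r^1m(t)\operatorname{artanh}t\,dt\le m(r)\,h(r).$$

Since $\log(m+2)/m$ is decreasing, we may replace $m$ by $\kappa/h(r)$. This is the stated bound. As $h(r)\le1$, we may also replace $m$ by $\kappa$, which gives the additive bound. □

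## E THE CLOSED FORM UNDER 0-1 LOSS

*Proof of Theorem 5.1.* The function $\Psi_{01}$ is convex, since $r\,h(\mu/r)$ is the perspective of a concave function. It is positive for $r<1$ and zero at $r=1$, so it is strictly decreasing. Thus $e(\cdot)$ is concave and nondecreasing with $e(0)=0$. This gives the last inequality of the theorem.

**Lower bound.** Let $r=r(\kappa)$ and let $y$ be uniform. With probability $r$, draw the votes independently from $Q_{\mu_j/r}$. Otherwise draw them uniformly. The edges are $\mu_j$, and convexity of KL divergence gives $\mathrm{dep}\le\Psi_{01}(r)\le\kappa$. In the second branch $y$ is independent of $x$. So every aggregator has error at least $(1-r)(1-1/k)$.

**Upper bound.** The best LF has error $(1-1/k)(1-\mu_{\max})$, which handles $r=\mu_{\max}$. Now take any $r\in(\mu_{\max},1]$. Put $\nu_j=\mu_j/r$, and define $\theta_j\ge0$, $a$ and $g$ as in the statement. The law $Q_{\nu_j}$ gives the correct class probability $e^{\theta_j}/(e^{\theta_j}+k-1)$. Hence

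$$D(0\|\nu_j)=\log(e^{\theta_j}+k-1)-\log k-\theta_j/k,$$

$$D(\mu_j\|\nu_j)=\log(e^{\theta_j}+k-1)-\theta_jb_j-h(\mu_j).$$

Let $f(x,y)=a(1-g_y(x))+s_y(x)$. Since $ag_y\ge s_y-\lambda$, we have $f\le a+\lambda(x)$. If $T$ is the support of $g(x)$, then $\lambda=\bar s_T-a/|T|$, where $\bar s_T$ is the mean score over $T$. Therefore

$$e^{f(x,y)}\le\sum_{\emptyset\ne T\subseteq[k]}\exp\big(a(1-1/|T|)+\bar s_T(x)\big).$$

Sum the term for $T$ over $x$, writing $u=1/|T|$. The sum factors over the LFs, and LF $j$ contributes $k+(e^{u\theta_j}-1)/u$. So the sum equals $e^{\varphi(u)}$, where

$$\varphi(u)=a(1-u)+\sum_j\log\Big(k+\int_0^{\theta_j}e^{uv}\,dv\Big).$$

Sums and integrals of log-convex functions are log-convex. Since each $\theta_j\ge0$, it follows that $\varphi$ is convex. Its endpoint values are

$$\varphi(1)=\sum_j\log(e^{\theta_j}+k-1),\qquad \varphi(1/k)=a(1-1/k)+\sum_j(\log k+\theta_j/k),$$

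and these agree by the choice of $a$. So $\varphi\le\varphi(1)$ on $[1/k,1]$, and $\sum_{x,y}e^f\le k\,2^ke^{\varphi(1)}$.

We have $\mathbb E_\eta f=a\cdot\mathrm{err}(g,\eta)+\sum_j\theta_jb_j$. Equation 3 now gives

$$a\cdot\mathrm{err}(g,\eta)\le\mathrm{dep}(\eta)+k\log2+\sum_jD(\mu_j\|\nu_j). \tag{6}$$

Because $Q_{\mu_j}=rQ_{\nu_j}+(1-r)Q_0$, expanding the divergences shows

$$(1-r)D(0\|\nu_j)=r\,D(\nu_j\|\mu_j)+(1-r)D(0\|\mu_j)+D(\mu_j\|\nu_j).$$

Summing over $j$,

$$\sum_jD(\mu_j\|\nu_j)=a(1-1/k)(1-r)-\Psi_{01}(r). \tag{7}$$

Combining Equations 6 and 7,

$$\mathrm{err}(g,\eta)\le(1-1/k)(1-r)+\frac{\mathrm{dep}(\eta)+k\log2-\Psi_{01}(r)}a. \tag{8}$$

For $r=r(\kappa+k\log2)$, the last term is nonpositive on $P_\kappa$. □

## F DETERMINISTIC VOTES

*Proof of Theorem 5.2.* Whenever the hard vote errs, the randomized vote of Theorem 5.1 has $g_y\le1/2$. So the hard vote's error is at most twice as large. Together with the option of following the best LF, this gives the upper bound.

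For the lower bound, fix $F:\{\pm1\}^p\to\{\pm1\}$. Under uniform $x$, put $\chi_0=\mathbb EF$ and $\chi_j=\mathbb E[Fx_j]$. Bessel's inequality gives $\sum_j\chi_j^2\le1$. Let

$$\kappa'=(\sqrt\kappa-\sqrt2)^2,\qquad \epsilon=\min\{2e(\kappa'),1-b_{\max}\},\qquad r=1-\epsilon .$$

Then $0<\epsilon\le1/2$, $\Psi_{01}(r)\le\kappa'$, and $\mu_j\le1-2\epsilon$ for every $j$. Define a problem with two branches.

- With probability $\epsilon$, draw $x$ uniformly and set $y=-F(x)$.
- With probability $r$, draw $y$ with mean $\epsilon\chi_0/r$. Independently, draw the products $yx_j$ as independent signs with means $n_j=(\mu_j+\epsilon\chi_j)/r$.

All these means lie in $[-1,1]$. The classes are uniform, the edges are $\mu_j$, and $F$ has error at least $\epsilon$.

Put $\nu_j=\mu_j/r$. By concavity, $H(\eta)\ge\epsilon p\log2+r\sum_jh(n_j)$. Hence

$$\mathrm{dep}(\eta)\le\log2+\Psi_{01}(r)+r\sum_j\big[h(\nu_j)-h(n_j)\big].$$

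We have $n_j-\nu_j=\epsilon\chi_j/r$ and $1-\nu_j^2\ge1-\nu_j\ge\epsilon/r$. By Equation 5 and Cauchy-Schwarz, the last term is at most

$$\epsilon\Big(\sum_j\operatorname{artanh}^2\nu_j\Big)^{1/2}+\epsilon .$$

Next, $\operatorname{artanh}^2\nu_j\le\nu_j^2/(1-\nu_j^2)\le2\mu_j^2/\epsilon$. Also $\Psi_{01}(r)\ge\epsilon\sum_jD(0\|\mu_j)\ge\epsilon\sum_j\mu_j^2/2$. Therefore

$$\mathrm{dep}(\eta)\le\Psi_{01}(r)+2\sqrt{\Psi_{01}(r)}+\tfrac12+\log2\le\big(\sqrt{\kappa'}+\sqrt2\big)^2=\kappa .$$

Finally, concavity of $e(\cdot)$ gives $\epsilon\ge(\kappa'/\kappa)\,e_{\det}$. □

*Proof of Proposition 5.3.* Let $t_j=\operatorname{artanh}(\mu_j/r)$. Suppose $\vartheta$ is a positive multiple of $t$. Equation 8, with $a$ proportional to $n$, bounds the hard vote's error by $1-r+O(1/n)$.

Otherwise there is $v\in\mathbb R^d$ with $\vartheta^\top v<0<t^\top v$. Let $y$ be uniform. With probability $\epsilon$, draw the products $yx_i$ independently, with mean $\gamma v_j$ in group $j$. With the remaining probability, use the means $(\mu_j-\epsilon\gamma v_j)/(1-\epsilon)$. The edges are $\mu_j$, and

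$$\frac{\mathrm{dep}}n\le\sum_{j=1}^d\Big[h(\mu_j)-\epsilon\,h(\gamma v_j)-(1-\epsilon)\,h\Big(\frac{\mu_j-\epsilon\gamma v_j}{1-\epsilon}\Big)\Big].$$

At $\epsilon=1-r$ and $\gamma=0$, the right side equals $\delta$, and its derivative in $\gamma$ is $-\epsilon\,t^\top v<0$. So it is below $\delta$ for some small $\gamma>0$ and some $\epsilon>1-r$, both independent of $n$. By the law of large numbers, the vote errs in the first branch with probability tending to one. □

## G THE JURY THEOREM

*Proof of Theorem 6.1.* Write $\Lambda=\log(2+\kappa/e_0)$.

**Upper bound.** Apply the second form of Equation 3 with $\eta'=\eta^{ds}$, and with $f$ equal to $\Lambda$ times the indicator that the hard OCDS vote errs. This gives

$$\Lambda\cdot\mathrm{err}\le\kappa+e_0(e^\Lambda-1)=2\kappa+e_0 .$$

Hence $\mathrm{err}\le2(e_0+\kappa/\Lambda)$. The best LF has error $1-b_{\max}$.

**Lower bound.** Since $\eta^{ds}\in P_\kappa$, we have $R_{01}(\kappa)\ge e_0$. This suffices when $\kappa=0$, so let $\kappa>0$.

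Let $P$ be the law of $u=yx$ under $\eta^{ds}$. Then $e_0=\frac12\sum_u\min\{P(u),P(-u)\}$, and the Bhattacharyya bounds give

$$\tfrac14\prod_j(1-\mu_j^2)\le e_0\le\tfrac12\prod_j\sqrt{1-\mu_j^2}. \tag{9}$$

Define $U(u)=\min\{P(u),P(-u)\}/(2e_0)$. This is a symmetric distribution with $U\le P/(2e_0)$.

Take $0<\epsilon\le1-b_{\max}$, and let $P'$ be the product law with means $(1+2\epsilon)\mu_j\le1$. Let $y$ be uniform, and independently draw $u$ from

$$\tfrac12\big[2\epsilon U+(1-2\epsilon)P\big]+\tfrac12P' .$$

The edges are $\mu_j$. In the $U$ component $y$ is independent of $x$, so every aggregator has error at least $\epsilon/2$.

We bound the dependence by convexity of KL divergence. The bracketed law has density $\rho\le1+\epsilon/e_0$ with respect to $P$. Since $\mathbb E_P\log\rho\le0$, its divergence from $P$ is at most $2\epsilon\log(1+\epsilon/e_0)$. By Equation 5, $D_{KL}(P'\|P)\le4\epsilon^2\sum_j(z_j-1)$, where $z_j=1/(1-\mu_j^2)\le1/\epsilon$.

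The function $(z-1)/\log z$ is increasing, so $\epsilon(z_j-1)\le\log z_j/\log(1/\epsilon)$. By Equation 9 and $\epsilon\le1/2$,

$$\epsilon\sum_j(z_j-1)\le\frac{2\log(1/e_0)}{\log(1/\epsilon)}\le2+3\log(1+\epsilon/e_0).$$

Altogether, $\mathrm{dep}\le\epsilon\,\big(4+7\log(1+\epsilon/e_0)\big)$.

Choose $\epsilon=\min\{1-b_{\max},\kappa/(13\Lambda)\}$. Then $\epsilon\le\kappa$ and $4\le6\Lambda$, so $\mathrm{dep}\le13\epsilon\Lambda\le\kappa$. It follows that $M\le e_0+13\epsilon\le27R_{01}(\kappa)$. □

*Proof of Corollary 6.2.* By passing to subsequences, we may assume that $b_{\max}$ converges. If the limit is one, both conditions hold. Otherwise, Equation 9 shows that $K:=\log(1/e_0)$ is within constant factors of $1+\sum_j\mu_j^2$. By Theorem 6.1, it suffices to show that $e_0+\kappa/\Lambda\to0$ if and only if $(1+\kappa)/K\to0$.

Suppose $(1+\kappa)/K\to0$. Then $e_0\to0$. If $\kappa\le\sqrt{e_0}$, then $\kappa/\Lambda\le\sqrt{e_0}/\log2$. If not, $\Lambda\ge K/2$. In both cases $\kappa/\Lambda\to0$.

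Conversely, suppose $e_0+\kappa/\Lambda\to0$. Then $K\to\infty$, and $\Lambda\le K+\log(2+\kappa)$. If $\kappa/K$ stayed bounded below along a subsequence, so would $\kappa/\Lambda$. Hence $\kappa/K\to0$. □

## H THE TWO RELAXATIONS

*Proof of Corollary 7.1.* In the lower bound problem of Section E, $\mathrm{dep}_S$ is at most the part of the sum $\Psi_{01}(r)$ indexed by $S$. So $\mathbb E\,\mathrm{dep}_S\le q\kappa$, which gives the lower bound.

For the upper bound put $r=r(\kappa+k\log2/q)$. If $r=\mu_{\max}$, follow the best LF. Otherwise let $a_S$ and $g_S$ be the scale and the vote of Section E, formed with this $r$ from the LFs in $S$. Equation 6 applies to each $S$, and it is trivial when $a_S=0$.

Since $\mathbb E\,a_S=qa$, the mixture $g=\mathbb E[a_Sg_S]/(qa)$ is an aggregator. Averaging Equation 6 over $S$ gives

$$qa\cdot\mathrm{err}(g,\eta)\le q\kappa+k\log2+q\sum_jD(\mu_j\|\nu_j).$$

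Equation 7 finishes the proof. □

*Proof of Theorem 7.2.* In a feasible latent model, $H(x\mid y)\ge H(x\mid y,z)=\sum_jH(x_j\mid z)$, so the model respects the budget. An aggregator that is told $z$ gains nothing from $x$, and its least risk is the objective of the program. This proves both lower bounds.

For the upper bounds, note that the allowed problems form a compact convex set, because $H(x\mid y)$ is concave. Both risks are linear in $\eta$ and convex in $g$. We may restrict to strictly positive $g$, where they are also continuous. Sion's theorem [Sion, 1958] lets us exchange the infimum and supremum of a continuous convex-concave function on convex sets, one of which is compact. So the minimax risk is the largest Bayes risk of an allowed problem $\eta$.

Fix such an $\eta$, and let $\rho(x)$ be its posterior. Draw $z\in\Gamma$ given $x$ so that $\mathbb E[z\mid x]=\rho(x)$, and then draw $y\sim z$. The pair $(x,y)$ still has law $\eta$, and $y$ is independent of $x$ given $z$. Hence

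$$\sum_jH(x_j\mid z)\ge H(x\mid z)=H(x\mid y,z)\ge H(x\mid y)-\log|\Gamma| .$$

Now redraw the votes independently given $z$, keeping their conditional laws. This preserves the law of every pair $(x_j,y)$. We thus obtain a latent model that is feasible at budget $\kappa+\log|\Gamma|$. It remains to choose $z$.

For 0-1 loss, sort the entries of $\rho(x)$ and write it as a mixture of uniform distributions on nested sets, each containing a top class. Then $\mathbb E[\max_cz_c\mid x]=\max_c\rho_c(x)$, so the objective equals the Bayes error. Here $|\Gamma|<2^k$.

For log loss, let $z$ be the empirical distribution of $N$ independent draws from $\rho(x)$. Then $|\Gamma|\le(N+1)^{k-1}$, and

$$H(\rho(x))-\mathbb E[H(z)\mid x]=\mathbb E[D_{KL}(z\|\rho(x))\mid x]\le\mathbb E[\chi^2(z\|\rho(x))\mid x]\le\frac{k-1}N .$$

So the objective is within $(k-1)/N$ of the Bayes log loss. □
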